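# Learning Graph Cuts by Random Contraction: Why the Karger Potential Can Fail and How to Approach the Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning assumes that the true labeling cuts little edge weight. We study how well this assumption can be exploited on a given graph. For two labels, let $L(\Phi)$ be the optimal worst-case number of mistakes in online label prediction when the cut has weight at most $\Phi$. We first show that the potential obtained from seeded Karger contraction can make $\Omega(n/\log n)$ mistakes on a tree with $n$ vertices where $O(\log\log n)$ suffice. Nevertheless, random contraction characterizes the optimum. On every connected weighted graph, a simple statistic of Karger's algorithm lies between $L(\Phi/2)/8$ and $16L(2\Phi)$, and a number with nearly the same guarantee can be computed in randomized polynomial time. From this characterization we derive a deterministic polynomial-time learner that, given $\Phi$, makes $O(L(C\Phi)\log\log n)$ mistakes on every such graph, for an absolute constant $C$.

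## 1. Introduction

Many methods for seeded segmentation and semi-supervised learning spread a few known labels along the edges of a graph. A classical one is the random walker, or harmonic energy minimization [1, 2]. Jenner, Fita Sanmartín and Hamprecht [3] proposed an alternative, the *Karger potential*, which averages the cuts produced by a seeded version of Karger's contraction algorithm [4]. On handwritten digits with few labels, it was the more accurate method. This raises two questions. Can contraction give a guarantee for label prediction? And how good can any such guarantee be on the graph at hand?

The online mistake bound model makes these questions precise. Vertices arrive in an adversarial order, and the learner predicts each label before seeing it. If the true cut has weight at most $\Phi$, the best possible guarantee is the Littlestone dimension $L(\Phi)$ of the class of such cuts [5]. Littlestone's optimal learner, however, solves a game over up to exponentially many labelings, and it does not reveal which features of the graph matter.

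In Section 3, we show that the Karger potential can be very far from optimal. The reason is that it settles each conflict between labels greedily.

In Section 4, we show that the contraction process itself contains the answer. We stop it at a suitable time, merge what no cut of weight at most $\Phi$ can still separate, and count the pieces that meet a test set. This determines $L$ on every graph, up to constant factors in its value and its argument. The corresponding learner *conditions* on the absence of conflicts.

In Section 5, we use the characterization to analyze a polynomial-time learner based on minimum-cost flows. Its mistake bound is within a factor $O(\log\log n)$ of $L(C\Phi)$. To our knowledge, no efficient learner was known to come within a factor $o(\log n)$ on all graphs, even with this slack in $\Phi$.

Our results are theoretical and concern two labels without noise. The slack in $\Phi$ is a real restriction, since $L$ can jump: on the unit-weight cycle, $L(1)=1$ but $L(2)=\Theta(\log n)$.

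**Related work.** The closest result is that of Cesa-Bianchi, Gentile and Vitale [6], who gave an efficient learner that is optimal up to a constant factor on *trees*. For general graphs, there are bounds in terms of the resistance diameter [7], linearizations of the graph [8] and edge connectivity [9]. The random spanning tree method of [10] is optimal up to logarithmic factors when the cut is weighted by effective resistances. For independent samples, the VC dimension of small cuts is bounded using edge connectivity [11].

We use several known ideas:

- Stopping the contraction early goes back to the typical cut [12], and coloring clusters at random to the divide-and-color model [13].
- Describing a learner's run by its mistakes is familiar from [5, 14].
- Exponentially increasing prices come from online routing [15].
- Our second moment argument is the classical one for coverings by random intervals [16].

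Easo, Severo and Tassion [17] relate percolation to the *number* of small cutsets. Theorem 2 is similar in spirit, with learnability in place of counting.

## 2. Background

Throughout, $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ vertices, $m$ edges and positive weights. For statements about running time, the input is rational. We identify a labeling with its set $Y\subseteq V$ of positive vertices. Its cut set is $\delta Y$ and its cost is $c(Y)=w(\delta Y)$. For a budget $\Phi>0$, let
$$\mathcal H_\Phi=\{Y\subseteq V: c(Y)\le\Phi\}.$$

### 2.1 Karger's contraction algorithm

Give each edge $e$ an independent exponential clock of rate $w_e$, and contract edges when their clocks ring. This is Karger's algorithm in continuous time. We write $F_t$ for the set of edges that have rung by time $t$. It contains each edge independently with probability $1-e^{-tw_e}$. The components of $(V,F_t)$ are the *clusters*.

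The seeded algorithm of [3] skips every contraction that would join different labels. The Karger potential of a label at a vertex is the probability that the vertex ends up with that label.

### 2.2 Online label prediction

The learner knows $G$ and $\Phi$, and the labeling $Y\in\mathcal H_\Phi$ is hidden. In each round the learner receives a vertex, predicts its label, and is told the true label. We write $L(\Phi)$ for the smallest worst-case number of mistakes of a deterministic learner, with no limit on computation. Randomization gains at most a factor of two in expectation.

The function $L$ is nondecreasing, and $1\le L(\Phi)\le n$. If $\mathcal H_\Phi$ realizes all labelings of some set of $r$ vertices, then $L(\Phi)\ge r$.

## 3. Impossibility results

A potential defines an online learner: use the revealed vertices as seeds and predict the label with the higher potential. Let $T_{k,\ell}$ be the unit-weight tree consisting of a hub, $k$ paths of length $\ell$ attached to the hub, and one further leaf $z$ adjacent to the hub.

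**Theorem 1.** *On $T_{k,\ell}$ we have $L(\Phi)=O(1+\Phi\log(2\ell))$. However, there is a labeling of cost 1 and an order of the vertices for which*

1. *the Karger potential makes at least $k$ mistakes, provided $\ell\ge7\ln(3k)$;*
2. *the random walker makes at least $\min\{k,\ell\}$ mistakes.*

With $\ell=\lceil7\ln(3k)\rceil$, the Karger potential thus makes $\Omega(n/\log n)$ mistakes, while $L(\Phi)=O(\log\log n)$ for every fixed $\Phi$. Part 2 is essentially the example of Herbster, Lever and Pontil [8], and is included for comparison.

*Proof.* The bound on $L$ is derived in Section 4. Label $z$ negative and all other vertices positive. Reveal $z$, and then the tips of the $k$ paths. A tip whose path contains no seed has the same potential as the hub, for both methods.

In the seeded contraction, the hub becomes negative if the edge to $z$ rings by time 2 and no seeded path has rung completely by then. This has probability at least
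$$1-e^{-2}-k(1-e^{-2})^\ell\ge1-e^{-2}-\tfrac13>\tfrac12 .$$
So every tip is misclassified.

When the $i$th tip arrives, the random walker potential of the negative label at the hub is $1/(1+(i-1)/\ell)$. This exceeds $1/2$ for $i\le\ell$. ∎

## 4. Conditioned contraction algorithm

In this example, one early contraction gives the hub the wrong label, and later seeds cannot undo it. We now use the same random process differently.

**Definition 1.** For $F\subseteq E$, let
$$\mathcal C_\Phi(F)=\{Y\in\mathcal H_\Phi:\delta Y\cap F=\emptyset\}$$
be the set of cheap cuts that survive the contraction of $F$. Two vertices lie in the same *$\Phi$-atom* of $F$ if no member of $\mathcal C_\Phi(F)$ separates them. We write $\kappa_\Phi(F,X)$ for the number of $\Phi$-atoms that meet $X\subseteq V$.

Atoms can be computed in polynomial time: contract $F$, and group the nodes whose pairwise minimum cut exceeds $\Phi$. Every atom is a union of clusters.

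**Definition 2.** A positive integer $K$ is *$\Phi$-sufficient* if
$$\mathbb E\,\kappa_\Phi(F_{2K/\Phi},X)\le K/4\qquad\text{for all }X\subseteq V\text{ with }|X|\le K .$$
Let $K(\Phi)$ be the smallest such integer.

Informally, $K$ is sufficient if any $K$ vertices have mostly merged by the time a cut of weight $\Phi$ has received about $2K$ hits.

> **Algorithm 1: Conditioned contraction.**
> **Input:** graph $G$, budget $\Phi$, integer $K$.
>
> Let $\pi$ be the distribution of the following random labeling: sample $F_{K/\Phi}$, and label its $\Phi$-atoms by independent fair coins. Start with no seeds. For each arriving vertex $x$:
> 1. Predict the more likely label of $x$ under $\pi$, conditioned on the labels of the seeds.
> 2. If the prediction is wrong, make $x$ a seed with its true label.

**Theorem 2.** *For every connected weighted graph and every $\Phi>0$:*

1. *Every integer $K\ge16L(2\Phi)$ is $\Phi$-sufficient.*
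2. *If $K$ is $2\Phi$-sufficient, Algorithm 1 makes at most $8K$ mistakes on any labeling in $\mathcal H_\Phi$.*

*Consequently,*
$$\tfrac18\,L(\Phi/2)\;\le\;K(\Phi)\;\le\;16\,L(2\Phi).$$

The full proofs of this and the remaining results are in the appendix.

Part 1 says that *any* good learner, however it works, forces Karger's algorithm to merge vertices quickly. The idea is to treat the contracted edges as counterexamples for the learner. If its hypothesis cuts a contracted edge, we can make it err on an endpoint. This can happen only $L(2\Phi)$ times, so the learner soon reaches a hypothesis that survives the contraction. Such a hypothesis is unlikely to be expensive.

It follows that, on a small test set, each surviving cut of cost at most $2\Phi$ agrees with a surviving cut of cost at most $\Phi$. The surviving cheap cuts are then closed under intersection on that set. They therefore realize all labelings of its atoms, and so there can only be few atoms.

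Theorem 2 turns mistake bounds into percolation estimates. Suppose that each vertex lies in the cluster of a fixed vertex with probability at least $7/8$ at time $t_0$. Then every $K\ge\max\{8,t_0\Phi\}$ is $2\Phi$-sufficient, because the expected number of clusters meeting $X$ is at most $1+K/8$. Hence $L(\Phi)=O(1+t_0\Phi)$.

- On $T_{k,\ell}$, we can take the hub and $t_0=\ln(8\ell)$. This completes the proof of Theorem 1.
- On the unit-weight square grid, the Peierls argument gives $t_0=O(1)$, and so $L(\Phi)=O(1+\Phi)$. The resistance diameter bound of [7] gives $O((1+\Phi)\log n)$ there.

Theorem 2 also makes the value of the prediction game accessible by sampling.

**Corollary 3.** *Given $G$ and $\Phi$, a randomized polynomial-time algorithm outputs $\hat K$ such that, with probability at least $1-2^{-n}$,*
$$\tfrac18L(\Phi/2)\le\hat K\le32L(2\Phi).$$

With $K=K(2\Phi)$, Algorithm 1 makes at most $128L(4\Phi)$ mistakes. However, it conditions on an event whose probability can be exponentially small in $K$, and we do not know how to run it in polynomial time.

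## 5. A polynomial-time learner

Our efficient learner routes flow from the new vertex to the seeds. After a mistake, some of this flow must have crossed the true cut. We limit how much flow each edge can carry over the whole game.

Let $D=\min\{K,\lceil\log_2(mK)\rceil\}$, with $K\ge16$. Replace each edge $e$ by parallel undirected *slots*:

- one *free* slot of capacity $w_e/(4\Phi)$ and price 0, which is available anew in every round;
- for $d=1,\dots,D$, one *paid* slot of capacity $Kw_e/(\Phi d)$ and price $2^{-d}$ per unit of flow.

> **Algorithm 2: Prediction by priced flows.**
> **Input:** graph $G$, budget $\Phi$, integer $K$.
>
> Start with no seeds. Answer repeated vertices from memory. For each new vertex $x$:
> 1. Find a flow of value $v\in[0,1]$ from $x$ to the seeds that minimizes $(\text{total price})+(1-v)$. Choose it to be a sum of paths from $x$ to seeds, without cancellation.
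> 2. Predict the label whose seeds receive more flow, breaking ties arbitrarily.
> 3. If the prediction is wrong, make $x$ a seed with its true label, and permanently remove the paid capacity that the flow used.

**Theorem 4.** *Let $H_D=\sum_{d=1}^D1/d$. If $K\ge16$ is $1600\Phi$-sufficient, Algorithm 2 makes at most $8KH_D$ mistakes on any labeling in $\mathcal H_\Phi$.*

*Consequently, there is a deterministic polynomial-time learner that, given a connected weighted graph and $\Phi$, makes*
$$O\big(L^*\log(2+\min\{L^*,\log n\})\big),\qquad L^*=L(3200\,\Phi),$$
*mistakes on any labeling in $\mathcal H_\Phi$.*

The bound is $O(L^*\log\log n)$. It is also $O(L^*\log(2+L^*))$, regardless of the size of the graph. We have not optimized the constants.

The proof distinguishes two kinds of mistakes. If a full unit of flow was routed, the mistake uses up paid capacity on the true cut, which is in limited supply. Otherwise, linear programming duality surrounds the vertex with a nested family of cheap cuts. The capacities $1/d$ are chosen so that, for many of these vertices, one such cut survives Karger's algorithm with constant probability. Many mistakes of the second kind would therefore leave many atoms, contradicting sufficiency.

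In particular, suppose that some learner, efficient or not, guarantees $a\,c(Y)+b$ mistakes on $G$ for all $Y$, where $a,b\ge0$. Then $L^*=O(a\Phi+b)$. So Theorem 4 matches every such guarantee up to a factor $O(\log\log n)$, with no slack in $\Phi$.

## 6. Conclusion

Seeded contraction can be a poor predictor in the worst case. Yet the rate at which Karger's algorithm merges vertices characterizes the optimal mistake bound on every weighted graph, up to constant factors in the bound and in the cut budget. The characterization gives a polynomial-time estimate of the optimum and an efficient learner that loses only a further factor $O(\log\log n)$.

We do not know whether this last factor can be removed in polynomial time, or how far the slack in the budget can be reduced. It would also be interesting to handle noisy labels, and to test whether conditioning improves on the Karger potential for real data.

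# Appendix

## A. Proofs for the conditioned contraction algorithm

We prove the two parts of Theorem 2 in turn, each after a lemma, and then Corollary 3.

**Lemma 5.** *Fix $X\subseteq V$ and $t>0$, and put $L=L(2\Phi)$. With probability at least $1-2^{|X|}4^Le^{-t\Phi/2}$, the following holds: for every $Y\in\mathcal C_{2\Phi}(F_t)$ there is $P\in\mathcal C_\Phi(F_t)$ with $P\cap X=Y\cap X$.*

*Proof.* Fix a deterministic learner that makes at most $L$ mistakes on $\mathcal H_{2\Phi}$. On histories inconsistent with this class, let it predict in some fixed way. Its *hypothesis* $P$ is the set of vertices that it would currently label positive. Also fix orderings of $V$ and $E$.

For $A\subseteq X$ and $\sigma\in\{+,-\}^L$, define a *run* as follows. Initially the vertices of $X$ are *known*, with label $+$ on $A$ and $-$ on $X\setminus A$. Repeat these steps:

1. If $P$ mislabels a known vertex, present the first such vertex to the learner, together with its label.
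2. Otherwise, if $\delta P$ contains an uninspected edge, inspect the first one to see whether it lies in $F_t$. If it is the $j$th inspected edge found in $F_t$, both its endpoints become known with label $\sigma_j$.
3. If neither case applies, halt.

Abort the run if it would assign two different labels to a vertex, present more than $L$ examples, or find more than $L$ edges of $F_t$.

Let $W$ be the total weight of the inspected edges outside $F_t$, and let $r$ be the number of inspected edges in $F_t$. For fixed $(A,\sigma)$, the next edge to inspect depends only on earlier inspections. Inspecting $e$ multiplies $e^{tW/2}2^{-r}$ by a factor whose conditional mean is
$$q+\tfrac12(1-q^2)\le1,\qquad q=e^{-tw_e/2}.$$
So this quantity is a nonnegative supermartingale starting at 1. By Markov's inequality, the run halts without aborting and with $W>\Phi$ with probability at most $2^Le^{-t\Phi/2}$. By a union bound over $(A,\sigma)$, with the probability stated in the lemma no run does so. Assume that this is the case.

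Take $Y\in\mathcal C_{2\Phi}(F_t)$ and set $A=Y\cap X$. The endpoints of any edge of $F_t$ have the same label under $Y$. Choose $\sigma_j$ inductively to be this label for the $j$th edge found, and fill in the unused entries arbitrarily. Then all known labels agree with $Y$.

Every presented example is a mistake, so there are at most $L$ of them. Every edge found in $F_t$ is cut by the current hypothesis, so it forces a further example before the next inspection. Hence this run does not abort, and it halts with $W\le\Phi$.

The final hypothesis $P$ agrees with all known labels. In particular, $P\cap X=A$, and $P$ cuts no inspected edge of $F_t$. Since all edges of $\delta P$ have been inspected, $\delta P\cap F_t=\emptyset$ and $c(P)\le W\le\Phi$. ∎

*Proof of Theorem 2, part 1.* Let $L=L(2\Phi)$, $K\ge16L$, $|X|\le K$ and $t=2K/\Phi$. The event of Lemma 5 fails with probability at most
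$$\big(2\cdot4^{1/16}/e\big)^K<0.03,$$
since $K\ge16$.

On that event, consider the family
$$\mathcal T=\{P\cap X:P\in\mathcal C_\Phi(F_t)\}.$$
It contains $\emptyset$ and is closed under complements in $X$. If $P,P'\in\mathcal C_\Phi(F_t)$, then $\delta(P\cap P')\subseteq\delta P\cup\delta P'$, so $P\cap P'\in\mathcal C_{2\Phi}(F_t)$. By Lemma 5, $\mathcal T$ is therefore also closed under intersections.

Thus $\mathcal T$ is a Boolean algebra of subsets of $X$. Its minimal nonempty members are the nonempty intersections of $X$ with the $\Phi$-atoms. Choose one vertex from each of them. The class $\mathcal H_\Phi$ realizes every labeling of the chosen vertices, so $\kappa_\Phi(F_t,X)\le L$.

Since $\kappa_\Phi(F_t,X)\le K$ always holds,
$$\mathbb E\,\kappa_\Phi(F_t,X)\le K/16+0.03K<K/10. \tag{1}$$
In particular, $K$ is $\Phi$-sufficient. ∎

For part 2, we need to know that undoing a few contractions creates only few atoms.

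**Lemma 6.** *If $F'\subseteq F$ and $|F\setminus F'|=k$, then for all $X\subseteq V$,*
$$\kappa_\Phi(F',X)\le\kappa_{2\Phi}(F,X)+4k .$$

*Proof.* The case $k=0$ is immediate, so assume $k\ge1$. By the Gomory–Hu theorem [18], there is a weighted tree on the nodes of $G/F'$ with two properties. Each tree edge induces a cut whose cost is the weight of that edge. The minimum cut between two nodes equals the smallest weight on their tree path.

Contract the tree edges of weight greater than $\Phi$. This gives a tree $T$ whose nodes are the $\Phi$-atoms of $F'$ and whose edges induce members of $\mathcal C_\Phi(F')$.

Mark the nodes that contain an endpoint of an edge in $F\setminus F'$. Let $T_0$ be the smallest subtree containing all marked nodes. Call a node *special* if it is marked or has degree at least 3 in $T_0$. There are at most $2k$ marked nodes, and all leaves of $T_0$ are marked. So there are at most $4k$ special nodes.

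It suffices to separate any two non-special nodes $A\ne B$ by a member of $\mathcal C_{2\Phi}(F)$.

Suppose first that their path in $T$ has an edge outside $T_0$. The cut induced by that edge has all marked nodes on one side. It therefore belongs to $\mathcal C_\Phi(F)$.

Otherwise, $A$ and $B$ lie in $T_0$, and $A$ has degree 2 in $T_0$. Delete the two edges of $T_0$ at $A$ from $T$, and take the component containing $A$. It contains neither $B$ nor a marked node. Its cut set lies in the union of the two induced cut sets. So it has cost at most $2\Phi$ and avoids both $F'$ and $F\setminus F'$. ∎

*Proof of Theorem 2, part 2.* Let $Y\in\mathcal H_\Phi$ be the true labeling and put $t=K/\Phi$. Let $S$ be the final set of seeds, so that $M=|S|$ is the number of mistakes. The learner is deterministic, so $S$ is a fixed set.

Let $p$ be the probability under $\pi$ of agreeing with $Y$ on $S$. Each mistake at least halves the probability of agreeing with the seeds. Hence $p\le2^{-M}$.

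For a lower bound, consider the event $F_t\cap\delta Y=\emptyset$. It has probability $e^{-tc(Y)}\ge e^{-K}$. On this event, $Y$ is a union of $\Phi$-atoms. Conditioned on it, $F_t$ has the distribution of $F_t\setminus\delta Y$. Jensen's inequality gives
$$p\ge e^{-K}\,2^{-\mathbb E\,\kappa_\Phi(F_t\setminus\delta Y,\,S)}.$$

We have $\mathbb E|F_t\cap\delta Y|\le tc(Y)\le K$. Split $S$ into $\lceil M/K\rceil$ sets of size at most $K$. Lemma 6 and the $2\Phi$-sufficiency of $K$ then give
$$\mathbb E\,\kappa_\Phi(F_t\setminus\delta Y,S)\le\mathbb E\,\kappa_{2\Phi}(F_t,S)+4K\le\frac{M+K}{4}+4K .$$
Therefore $M\le K\log_2e+(M+K)/4+4K$, which implies $M\le8K$.

Applying this with $\Phi/2$ in place of $\Phi$ gives $L(\Phi/2)\le8K(\Phi)$. ∎

*Proof of Corollary 3.* Try $K=16,32,64,\dots$, up to $32n$. For each $K$, draw $O(n)$ independent copies of $F_{2K/\Phi}$ and compute their atoms. Let $f(X)$ be the empirical mean of $\kappa_\Phi(\cdot,X)$.

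By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ all these means are within $0.02K$ of their expectations. This holds simultaneously for all tested $K$ and all $|X|\le K$.

The function $f$ is monotone and submodular. So the greedy algorithm finds a set of at most $K$ vertices whose value is at least $1-1/e$ times the maximum [19]. Output the first $K$ for which this value is at most $K/8$.

By (1), every $K\ge16L(2\Phi)$ passes the test, so $\hat K\le32L(2\Phi)$. If $K$ passes, then all the expectations are at most
$$\frac{K}{8(1-1/e)}+0.02K<\frac K4 .$$
So $\hat K$ is $\Phi$-sufficient, and Theorem 2 gives the lower bound. ∎

## B. Proofs for the polynomial-time learner

We first isolate the covering argument. Write $g(a)=\log_2(2/a)$ for $0<a\le1$. This function is decreasing and at least 1.

**Lemma 7.** *Give the edges lengths $a_e\in[0,1]$, and let $B(\theta)$ be the closed ball of radius $\theta$ around a fixed vertex in the resulting path metric. Suppose that $\Theta\subseteq[0,1/2)$ has Lebesgue measure $\mu\ge1/4$, and that*
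$$t\sum_{e\in\delta B(\theta)}\frac{w_e}{g(a_e)}\le\frac16\qquad\text{for all }\theta\in\Theta .$$
*Then, with probability at least $3/8$, some $\theta\in\Theta$ satisfies $\delta B(\theta)\cap F_t=\emptyset$.*

Edges of length zero never belong to $\delta B(\theta)$, so the sum is well defined.

*Proof.* Define
$$Z=\int_\Theta e^{t\,c(B(\theta))}\,\mathbf 1\{\delta B(\theta)\cap F_t=\emptyset\}\,d\theta .$$
Then $\mathbb EZ=\mu$ and
$$\mathbb EZ^2=\iint_{\Theta^2}\exp\Big(t\,w\big(\delta B(\theta)\cap\delta B(\theta')\big)\Big)\,d\theta\,d\theta' .$$

An edge in both cut sets has $a_e\ge|\theta-\theta'|$, and hence $g(a_e)\le g(|\theta-\theta'|)$. For $\theta\ne\theta'$, the integrand is therefore at most
$$e^{g(|\theta-\theta'|)/6}\le\big(2/|\theta-\theta'|\big)^{1/4}.$$
For fixed $\theta$, the integral of this bound over a set of measure $\mu$ is at most
$$2\int_0^{\mu/2}(2/u)^{1/4}\,du=\tfrac43\,\mu\,(4/\mu)^{1/4}\le\tfrac83\,\mu .$$
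Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge3/8$. ∎

*Proof of Theorem 4.* Put $C=1600$ and $t=2K/(C\Phi)$. Let $Y\in\mathcal H_\Phi$ be the true labeling and $M$ the number of mistakes. Call a mistake *routed* if $v=1$ in that round, and *blocked* otherwise.

**Step 1: routed mistakes.** In a routed mistake at $x$, at least half a unit of flow ends at seeds whose label differs from that of $x$. This flow crosses $\delta Y$. The free slots of $\delta Y$ have total capacity at most $1/4$. So the mistake removes at least $1/4$ of a unit of paid capacity from $\delta Y$.

Initially, the paid capacity of $\delta Y$ is at most $KH_D$. Hence there are at most $4KH_D$ routed mistakes.

Let $U$ be the number of blocked mistakes. We will show that $U<2K$ or $U<M/2$. Either case gives $M\le8KH_D$. Assume, for a contradiction, that
$$U\ge2K\qquad\text{and}\qquad M\le2U .$$

**Step 2: dual solutions.** Consider a blocked mistake at $x$. For a function $\varphi$ on $V$, let $|\nabla_e\varphi|$ be the absolute difference of its values at the endpoints of $e$. The dual of the flow problem maximizes
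$$\min\{1,\varphi(x)\}-\sum_{\text{slots}}(\text{current capacity})\cdot\big(|\nabla_e\varphi|-\text{price}\big)_+$$
over functions $\varphi$ that vanish on the seeds. Truncation to $[0,1]$ does not decrease this objective, so we may take an optimal $\varphi$ with values in $[0,1]$.

Complementary slackness gives three facts:

- $\varphi(x)=1$, because $v<1$.
- No flow runs from a smaller to a larger value of $\varphi$.
- Every slot of $e$ with price less than $|\nabla_e\varphi|$ is filled to capacity.

For $0\le\theta<1$, the set $\{\varphi>\theta\}$ contains $x$ and no seed. No flow enters it, its net outflow is $v\le1$, and all free slots on its boundary are full. Hence its cost is at most $4\Phi$. Integrating over $\theta$ gives
$$\sum_ew_e|\nabla_e\varphi|\le4\Phi .$$
Moreover, $w_e\le4\Phi$ whenever $|\nabla_e\varphi|>0$.

**Step 3: a common metric.** Let $x_1,\dots,x_U$ be the blocked vertices in order of arrival, with dual solutions $\varphi_1,\dots,\varphi_U$. Define edge lengths
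$$a_e=\max_i|\nabla_e\varphi_i|\in[0,1].$$
We have $\varphi_i(x_i)=1$ and $\varphi_i(x_j)=0$ for $j<i$. So the vertices $x_i$ have pairwise distance at least 1. Step 2 also gives
$$\sum_ew_ea_e\le4\Phi U. \tag{2}$$

We claim that
$$t\sum_{e:\,a_e>0}\frac{w_ea_e}{g(a_e)}\le\frac{4M+8U}{C}\le\frac{16U}{C}. \tag{3}$$

First consider an edge with $a_e>2^{-D}$. Choose $d\in\{1,\dots,D\}$ with $2^{-d}<a_e\le2^{1-d}$, so that $g(a_e)\ge d$. By Step 2, paid slot $d$ of this edge was completely used up. The total price paid for that slot, over all rounds with a mistake, is
$$\frac{Kw_e}{\Phi d}\,2^{-d}\ge\frac{K}{2\Phi}\cdot\frac{w_ea_e}{g(a_e)} .$$
In each round the total price is at most 1, since the zero flow has objective value 1. These edges therefore contribute at most $t\cdot2\Phi M/K=4M/C$ to (3).

Now consider the edges with $0<a_e\le2^{-D}$.

- If $D=K$, they have $g(a_e)\ge K$. By (2), they contribute at most $t\cdot4\Phi U/K=8U/C$.
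- Otherwise $2^{-D}\le1/(mK)$. Each of them has weight at most $4\Phi$, so they contribute at most $t\cdot4\Phi/K=8/C$.

This proves (3).

**Step 4: many atoms survive.** Let $B_i(\theta)$ be the closed ball of radius $\theta\in[0,1/2)$ around $x_i$. Balls with different centers are disjoint. An edge $e$ therefore belongs to $\delta B_i(\theta)$ for at most two indices $i$. For each of them, this happens on an interval of radii of length at most $a_e$.

Define the score
$$s_i(\theta)=\frac{c(B_i(\theta))}{C\Phi}+6t\sum_{e\in\delta B_i(\theta)}\frac{w_e}{g(a_e)} .$$
Choose $i$ and $\theta$ independently and uniformly. Then $e\in\delta B_i(\theta)$ with probability at most $4a_e/U$. By (2) and (3), the mean score is at most
$$\frac{16}{C}+\frac{6\cdot64}{C}=\frac14 .$$

By Markov's inequality, at least $U/2\ge K$ indices have mean score at most $1/2$ over $\theta$. Choose $K$ of them, and let $X$ be the set of the corresponding vertices. For each chosen $i$, Markov's inequality also shows that
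$$\Theta_i=\{\theta\in[0,1/2):s_i(\theta)\le1\}$$
has measure at least $1/4$.

Apply Lemma 7 to $\Theta_i$. With probability at least $3/8$, some ball $B_i(\theta)$ has cost at most $C\Phi$ and no edge of $F_t$ in its cut set. This ball belongs to $\mathcal C_{C\Phi}(F_t)$ and separates $x_i$ from the rest of $X$. Summing over the chosen indices gives
$$\mathbb E\,\kappa_{C\Phi}(F_t,X)\ge3K/8>K/4 .$$
This contradicts the $C\Phi$-sufficiency of $K$. Hence $M\le8KH_D$.

**Step 5: choosing $K$.** Run Algorithm 2 with $K=16,32,64,\dots$. Whenever a run exceeds $8KH_D$ mistakes, restart it with the next value of $K$, fresh capacities and no seeds.

By Theorem 2, every $K\ge16L^*$ is $C\Phi$-sufficient. So the last value used satisfies $K\le32L^*\le32n$. Every run therefore has $D=O(\min\{L^*,\log n\})$. Summing the geometric series gives the stated mistake bound.

Each prediction requires one minimum-cost flow computation on $O(m\log n)$ slots. Scale the initial capacities and the unit supply by a common denominator, which has polynomially many bits. Optimal flows can then be chosen integral, so the capacities remain integral throughout the run. The learner is therefore deterministic and runs in polynomial time. ∎
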